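# Supervised two view learning: a min–max theorem and a minimax optimal gated SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of two kernels separates the data with a margin. How many labelled pairs does a learner need, and where does the saving over one view come from? We show that the largest number $d$ of items shattered in both views equals, up to a universal constant, the least cost of dividing the items between the views, each view paying for what it shatters in its own part. This is an analogue for margins of the matroid intersection theorem. It leads to a polynomial time learner made of a label-free gate and two separately trained SVMs. Given the norm bound $C$, its expected error from $\ell$ examples is $O(d/\ell)$. This is minimax optimal up to a constant on every domain with $d\ge2$, even against learners promised that the two scores agree exactly. SVM-2K can need order $C^2$ examples where a constant number suffices. A corresponding result holds for regression with bounded noisy labels.

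## 1 Introduction

Many objects come with two descriptions, either of which is enough to classify them. Farquhar, Hardoon, Meng, Shawe-Taylor and Szedmak [8] exploited this with SVM-2K, which trains one Support Vector Machine (SVM) per view, penalises the difference between their scores on the labelled sample, and averages the two. They attributed its success to the smaller function class. They also remarked that one might have expected more from letting each representation do what it does best.

Later theory has largely followed the first idea. The effect of an agreement penalty has been quantified through Rademacher complexity [14, 17], canonical correlations [13], PAC-Bayes bounds [18] and latent factor models [6]. Much of this work, like co-training [2], relies on unlabelled pairs. For labelled pairs alone, Darnstädt, Simon and Szörényi [5] give upper and lower bounds when the views are conditionally independent.

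We return to the supervised setting of [8], with arbitrary kernels and arbitrary dependence between the views. In the minimax sense the second idea turns out to be the right one. Up to a constant, all that two views offer is obtained by sending each item to a view in which it is simple.

The relevant quantity is the size $d$ of the largest set shattered with a margin in both views. That the minimax error has order $d/\ell$ follows from the theory of partial concept classes [1, 12]. That theory does not say what makes $d$ small, and its one-inclusion learner is not known to be efficient. We settle both points.

- Up to constants, $d$ is the least number for which every item of a finite domain lies within $\sqrt d/C$ of a $d$-dimensional subspace of the first feature space or of one of the second (Theorem 3). For exact linear independence, the corresponding fact is Edmonds' matroid intersection theorem [7].
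- A gate that sees no labels, followed by two uncoupled SVMs, attains the minimax rate (Theorems 4 and 5). At constant accuracy it is also optimal for each individual distribution, provided the kernels allow a threshold and separability is promised only on the items drawn (Theorem 6).
- With ridge regression in place of the SVMs, the same gate attains the minimax rate for bounded noisy labels, up to an additive $O(1/\ell)$ (Theorem 7).

For a single view, Sabato, Srebro and Tishby [15] relate large margin learning to a "subspace plus small remainder" dimension. Their upper bound has logarithmic factors, and their lower bound is for sub-Gaussian product distributions. Optimality of the SVM in the worst case over all domains is studied in [11]. Gating between kernels has been used in practice, for example in [10].

Section 2 describes the algorithm and Section 3 compares it with SVM-2K on an example. Section 4 contains the theory.

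## 2 The gated SVM algorithm

Let $Z$ be a set of items, with feature maps $\phi_A,\phi_B$ into Hilbert spaces and kernels $\kappa_A,\kappa_B$. Thresholds are absorbed into the features, and $v$ always denotes one of the views $A,B$. Fix $C>0$. Different norm bounds for the two views can be handled by rescaling the kernels.

Labelled data are *separable* if in each view some $w_v$ with $\|w_v\|\le C$ has $y\langle w_v,\phi_v(x)\rangle\ge1$ on every example. For a distribution this is required almost surely. A list $T$ of items *covers $x$ in view $v$ at radius $r$* if $\phi_v(x)$ is within distance $r$ of the span of $\phi_v(T)$. It *covers* $x$ if it does so in at least one view.

The gate receives the list $S=(x_1,\dots,x_n)$, $n=\ell+1$, of the training items and the test item, without labels. Put $R=\lceil6\log_2n\rceil$. For $k=1,2,4,\dots$ it works at radius $r_k=2\sqrt k/C$ as follows.

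1. If $k\ge n$, send every item to $A$ and stop.
2. Give every item weight 1 and make up to $8R$ trials. In a trial, draw a list of $8k$ items independently, in proportion to their weights. If the items that it fails to cover carry at most a quarter of the total weight, accept the list and double their weights.
3. As soon as $R$ lists have been accepted, stop. Send an item to $A$ if at least $R/4$ of these lists cover it in view $A$, and otherwise to $B$. If the trials run out first, go on to the next $k$.

Let $k$ be the final value and $S_A,S_B$ the two parts. Draw margins $b_1,\dots,b_\ell$ independently and uniformly from $[1,2]$, put $U=C^2/(32k)$, and solve in each view

$$\min_w\ \tfrac12\|w\|^2+U\sum_{i=1}^{\ell}\big(b_i-y_i\langle w,\phi_v(x_i)\rangle\big)_+ . \tag{1}$$

The prediction is the sign of the score in the view to which the test item was sent.

The gate uses only the two kernel matrices and polynomially many arithmetic operations. Problem (1) is the usual 1-norm SVM apart from its random margins. No constraint links the two weight vectors.

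## 3 A test case

Let $C^2\ge36$, $N=\lfloor C^2/18\rfloor$ and $Z=\{1,\dots,N\}\times\{A,B\}\times\{\pm1\}$, with the uniform distribution. Take orthonormal vectors $e_0$, $e_*$ and $(e_x)_{x\in Z}$. Table 1 gives the features and label of $x=(i,\tau,\sigma)$. All feature vectors have norm one.

| | $\sqrt2\,\phi_A(x)$ | $\sqrt2\,\phi_B(x)$ | $y$ |
|---|---|---|---|
| $\tau=A$ | $\sigma e_0+e_*$ | $\sigma e_0+e_x$ | $\sigma$ |
| $\tau=B$ | $\sigma e_0+e_x$ | $\sigma e_0+e_*$ | $-\sigma$ |

Table 1: Every item is simple in one view and has a private direction in the other.

The vectors

$$w_A=\sqrt2\Big(e_0-2\sum_{x:\tau=B}\sigma_xe_x\Big),\qquad w_B=\sqrt2\Big(-e_0+2\sum_{x:\tau=A}\sigma_xe_x\Big)$$

have squared norm $2+16N\le C^2$, and both scores equal $y$ everywhere. The premise of SVM-2K therefore holds exactly.

**Proposition 1.** *In this problem, if $\ell\le N/2$, every classifier of the form*

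$$\operatorname{sign}\Big(\sum_{i\le\ell}\big[g_i^A\kappa_A(x_i,x)+g_i^B\kappa_B(x_i,x)\big]+b\Big)$$

*has error at least $1/8$, however its coefficients are chosen.*

*Proof.* Outside the training set the score has the form $a\sigma+c_\tau$. Classifying both groups with $\tau=A$ correctly requires $a>0$, and classifying both with $\tau=B$ correctly requires $a<0$. So one of the four groups $(\tau,\sigma)$ is misclassified outside the training set. It contains at least $N/2$ such items, out of $4N$ in all. ∎

This includes SVM-2K with any parameters, kernel CCA followed by a linear SVM, and an SVM on any linear combination of the kernels. In contrast, the items with $\tau=v$ lie in a plane in view $v$, so at most four items can be shattered in both views. Theorem 4 will then give the gated SVM error $O(1/\ell)$, whatever the value of $C$. The gap has the largest possible order, since $O(C^2)$ examples suffice for constant error in either view alone.

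## 4 Background theory

**Definition 1.** *A finite set is* shattered in view $v$ *if for each labelling $y$ of it some $w$ with $\|w\|\le C$ has $y(x)\langle w,\phi_v(x)\rangle\ge1$ throughout. Let $d_v(S)$ be the largest size of a subset of $S$ shattered in view $v$, and $d(S)$ the largest size of a subset shattered in both views. We write $d(S;C)$ when the norm bound varies.*

**Definition 2.** *A list of vectors is* $s$-independent *if each is at distance greater than $s$ from the span of the others.*

Both properties pass to sublists. Linearly independent vectors $z_i$ with Gram matrix $K$ have *dual vectors* $u_i$ in their span, defined by $\langle u_i,z_j\rangle=\delta_{ij}$. They satisfy

$$\|u_i\|^2=(K^{-1})_{ii}=\operatorname{dist}\big(z_i,\operatorname{span}\{z_j:j\ne i\}\big)^{-2},$$

and $\sum_ia_iu_i$ is the shortest vector with scores $(a_i)$. We use two classical results.

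**Theorem 1** (Sauer–Shelah [16]). *A family of more than $2^{k-1}$ vectors in $\{\pm1\}^k$ takes every sign pattern on some set of at least $k/2$ coordinates.*

**Theorem 2** (von Neumann). *Suppose that, for every distribution on the columns of a finite matrix, some row has average at least $p$. Then there is a distribution on the rows under which every column has average at least $p$.*

The next lemma concerns one view. Closely related facts appear in [15].

**Lemma 1.** *Let $z_1,\dots,z_t$ lie within distance $r$ of a subspace of dimension $m$.*

*(a) If they are shattered, then every vector in $[-1,1]^t$ is the score vector of some $w$ with $\|w\|\le C$, and $t\le2m+r^2C^2$.*

*(b) If they are $2r$-independent, then $t\le2m$.*

*Proof.* In (a), the score vectors form a compact convex set whose support function at $a$ is at least $\|a\|_1$. This set therefore contains the cube. Hence dual vectors exist and $\|\sum_i\sigma_iu_i\|\le C$ for all signs $\sigma$. Averaging gives $\sum_i\|u_i\|^2\le C^2$. In (b) we have $r^2\sum_i\|u_i\|^2\le t/4$.

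Write $z_j=p_j+q_j$ with $p_j$ in the subspace and $\|q_j\|\le r$. The identity matrix is the sum of $(\langle u_i,p_j\rangle)$, which has rank at most $m$, and $M=(\langle u_i,q_j\rangle)$. So $M$ is the identity on a subspace of dimension at least $t-m$, and its trace norm satisfies

$$t-m\le\|M\|_{\rm tr}\le\Big(t\,r^2\sum_i\|u_i\|^2\Big)^{1/2}.$$

The right side is at most $(t+r^2C^2)/2$ in (a), and at most $t/2$ in (b). ∎

### 4.1 A min–max theorem for two views

We compare $d(S)$ with two ways of dividing the work between the views:

$$\operatorname{route}(S)=\min_{S=S_A\cup S_B}\big[d_A(S_A)+d_B(S_B)\big],$$

$$\operatorname{width}(S)=\inf_{H_A,H_B}\Big[\dim H_A+\dim H_B+C^2\max_{x\in S}\min_v\operatorname{dist}(\phi_v(x),H_v)^2\Big].$$

Here $H_v$ ranges over the subspaces of the feature space of view $v$.

Shattered sets do not form a matroid, so Edmonds' theorem does not apply. We first show that short random lists cover most items, and then round this to a partition. The use of Theorem 1 below follows Bourgain and Tzafriri [3]. The sampling argument, like the reweighting in the gate, follows Clarkson [4].

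**Lemma 2.** *Let $k>2d(S)$ be an integer and $r=2\sqrt k/C$. For any distribution on $S$, the probability that $m$ independent draws fail to cover a further draw at radius $r$ is at most $(k-1)/(m+1)$.*

*Proof.* Suppose that $k$ items were $r$-independent in both views, with dual vectors $u_i^v$. For uniform signs,

$$\mathbb E\Big\|\sum_i\sigma_iu_i^v\Big\|^2<k/r^2=C^2/4.$$

By Markov's inequality, more than half of the sign vectors are realised with norm at most $C$ in both views. Theorem 1 then gives $d(S)\ge k/2$, a contradiction.

Among $m+1$ draws, those not covered by the other $m$ are $r$-independent in both views. There are therefore at most $k-1$ of them, and the claim follows by symmetry. ∎

**Lemma 3.** *Suppose that a random list of $m$ items covers each item of a finite list $S'$ in view $v$, at radius $r>0$, with probability at least $1/4$. Then in that view every $2r$-independent sublist of $S'$ has at most $8m$ members, and $S'$ lies within $2r$ of a subspace of dimension at most $8m$.*

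*Proof.* Given a $2r$-independent sublist, some realisation of the random list covers at least a quarter of it. By Lemma 1(b) that part has at most $2m$ members.

For the second claim, choose a sublist $T$ that maximises $\det(K_T)/(2r)^{2|T|}$ and is as short as possible. The empty list has value 1. Removing a member strictly lowers the value, so $T$ is $2r$-independent and $|T|\le8m$. Adding a member does not raise the value, so all of $S'$ is within $2r$ of the span of $T$. ∎

**Theorem 3.** *For any two kernels and any finite $S$ with $d(S)\ge1$,*

$$d(S)\le\operatorname{route}(S)\le2\operatorname{width}(S)\le224\,d(S).$$

*Proof.* A set shattered in both views has at most $d_v(S_v)$ items in $S_v$, which gives the first inequality. For the second, send each item to the view whose subspace is nearer and apply Lemma 1(a).

For the third, write $d=d(S)$ and apply Lemma 2 with $k=2d+1$ and $m=4d$. For every distribution on $S$, some list of $4d$ items covers at least half of the mass. By Theorem 2 there is a random list that covers *each* item with probability at least $1/2$.

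Send each item to a view in which it is covered with probability at least $1/4$. Lemma 3 supplies subspaces of dimension at most $32d$, at distance at most $2r$ from the respective parts. Hence

$$\operatorname{width}(S)\le64d+16(2d+1)\le112d.\qquad∎$$

By compactness of $\{A,B\}^Z$, the comparison of $d$ with $\operatorname{route}$ extends to infinite domains.

The theorem fails for general hypothesis classes. On a $t\times t$ grid, let one class consist of all subsets of a single row and the other of all subsets of a single column. No two points are shattered by both, yet every partition costs at least $t/2$.

### 4.2 Analysing the gated SVM

We begin with the gate. For later use we allow radii $r_k=2\sqrt k/C_k$, with $C_k$ depending on $k$.

**Lemma 4.** *When the gate stops, each $S_v$ has, in view $v$, no $2r_k$-independent sublist longer than $64k$, and lies within $2r_k$ of a subspace of dimension at most $64k$. Suppose further that $k_0\ge0$ and that $j>2d(S;C_j)$ for every power of two $j$ with $k_0<j<n$. Then the final value satisfies $\mathbb Ek\le4k_0+2$.*

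*Proof.* The first claim is trivial if $k\ge n$. Otherwise the final total weight is at most $n(5/4)^R$. Each weight was therefore doubled at most $\log_2n+R\log_2(5/4)\le R/2$ times. So each item is covered by at least $R/2$ accepted lists, and by at least $R/4$ in the view to which it is sent. Apply Lemma 3 to a uniformly chosen accepted list, with $m=8k$.

At a level $j$ with $k_0<j<n$, Lemma 2 bounds the expected uncovered fraction of the weight in any trial by $1/8$. Each trial is thus accepted with conditional probability at least $1/2$. The expected number of trials needed is at most $2R$, so the level fails with probability at most $1/4$. If $k_1\le2k_0+1$ is the least power of two above $k_0$, then $\mathbb Ek\le\sum_{i\ge0}2^ik_14^{-i}=2k_1$. ∎

Next we count the leave-one-out errors of an SVM within a prescribed part of its training set. The distance from a support vector to the span of the others is the quantity behind the span bound of Vapnik and Chapelle [19]. Their exact formula assumes that deleting a point leaves the other support vectors unchanged. Random margins let us replace the deletion by a derivative, which needs no such assumption.

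**Lemma 5.** *Let $z_1,\dots,z_n$ be vectors, $s>0$ and $1/(2s^2)\le U\le\infty$. For $b$ uniform on $[1,2]^n$, let $w^{(i)}$ minimise*

$$\tfrac12\|w\|^2+U\sum_{j\ne i}(b_j-\langle w,z_j\rangle)_+ .$$

*Let $\|w^*\|\le C$ and $\Xi=\sum_j(1-\langle w^*,z_j\rangle)_+$. If $U=\infty$, assume $\Xi=0$ and read $\infty\cdot0$ as $0$. Let $J$ be a fixed set of indices such that $(z_j)_{j\in J}$ has no $s$-independent sublist longer than $t$. Then*

$$\sum_{i\in J}\Pr\big(\langle w^{(i)},z_i\rangle\le0\big)\le2t+16s^2(C^2+U\Xi).$$

*Proof.* Let $w$ solve the problem with all $n$ terms, and let $F(b)$ be its value. The optimality conditions say that $w=\sum_j\alpha_jz_j$ with $0\le\alpha_j\le U$, where $\alpha_j=0$ if $\langle w,z_j\rangle>b_j$ and $\alpha_j=U$ if $\langle w,z_j\rangle<b_j$. Choose such an $\alpha$ for each $b$. It is a subgradient of the convex function $F$, so $\alpha_i$ is nondecreasing in $b_i$. Comparing with $2w^*$ gives

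$$\sum_j\alpha_j\le\sum_j\alpha_jb_j=\|w\|^2+U\sum_j(b_j-\langle w,z_j\rangle)_+\le2F(b)\le4(C^2+U\Xi). \tag{2}$$

Let $Q=\{j:\langle w,z_j\rangle=b_j\}$. A linear dependence among $(z_j)_{j\in Q}$ would force a linear relation among the $b_j$. So these vectors are independent for $b$ outside finitely many hyperplanes. In that case $\alpha_Q=K_Q^{-1}(b_Q-c)$, where $c$ depends only on $Q$ and on the set of violated margins.

Each coordinate of this expression is a nonconstant affine function of $b$. Outside finitely many further hyperplanes we therefore have $0<\alpha_j<U$ on $Q$. Call such $b$ generic. The same formula solves the optimality conditions in a neighbourhood of a generic $b$, and so

$$\frac{\partial\alpha_i}{\partial b_i}=\operatorname{dist}\big(z_i,\operatorname{span}\{z_j:j\in Q\setminus\{i\}\}\big)^{-2}\qquad(i\in Q). \tag{3}$$

Let $I\subseteq Q$ consist of the indices for which this distance exceeds $s$. The corresponding vectors are $s$-independent, so $|I\cap J|\le t$.

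The event $E_i=\{\langle w^{(i)},z_i\rangle\le0\}$ does not depend on $b_i$. Fix the other margins so that $E_i$ holds and almost every $b_i$ is generic. Then $\alpha_i>0$ for every $b_i$, since $\alpha_i=0$ would give $w=w^{(i)}$ and $\langle w,z_i\rangle\ge1$.

Let $a$ be the value of $\alpha_i$ at $b_i=3/2$. Monotonicity gives $a\le2\,\mathbb E_{b_i}\alpha_i$. If $a<U$, then $i\in Q$ throughout $1\le b_i\le3/2$. By (3), $\alpha_i$ grows at rate at least $s^{-2}$ wherever $i\notin I$ in this interval, and its total growth there is at most $a$. Hence

$$\Pr\nolimits_{b_i}(i\in I)\ge\tfrac12-s^2a.$$

This also holds if $a=U$, since the right side is then at most zero. Averaging over the other margins, we obtain

$$\Pr(E_i)\le2\Pr(i\in I)+4s^2\,\mathbb E\alpha_i.$$

Sum over $J$ and use (2). ∎

**Theorem 4.** *Let the $n=\ell+1$ training and test examples be exchangeable, for instance independent and identically distributed. Put $\Xi_v=\min_{\|w\|\le C}\sum_{i\le n}(1-y_i\langle w,\phi_v(x_i)\rangle)_+$. The gated SVM errs with probability at most*

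$$\frac{6144\,(\mathbb E\,d(S)+1)+8\,\mathbb E[\Xi_A+\Xi_B]}{\ell+1}.$$

*Proof.* The gate treats the $n$ items symmetrically and ignores their labels. The error probability is therefore $1/n$ times the expected number of items that are misclassified, when left out, by the SVM of the view to which they are sent.

Condition on the examples and on the gate. In view $v$ apply Lemma 5 to $z_i=y_i\phi_v(x_i)$, with $J$ the indices of $S_v$ and $s=2r_k$. Then $s^2=16k/C^2$ and $U=1/(2s^2)$, and Lemma 4 allows $t=64k$. The expected number of errors in $S_v$ is at most $384k+8\Xi_v$. Finally, Lemma 4 with $k_0=2d(S)$ gives $\mathbb E[k\mid S]\le8d(S)+2$. ∎

For separable data the slack terms vanish. For independent examples, $\mathbb E\Xi_v/n$ is at most the best expected hinge loss in view $v$. By Theorem 3 the algorithm competes with every partition of the sample and every pair of subspaces.

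There is also a consequence for one view. Take $\phi_B=\phi_A$, $U=\infty$ and $s=2\sqrt{2d_A(S)+1}/C$. The proof of Lemma 2 allows $t=2d_A(S)$ in Lemma 5. On separable data, the hard margin SVM with random margins therefore has expected error at most $(132\,\mathbb E\,d_A(S)+64)/(\ell+1)$, without being told $C$.

### 4.3 Matching lower bounds

The first lower bound is the classical argument for shattered sets [12]. Lemma 1(a) shows that it survives a promise of perfect agreement.

**Theorem 5.** *Let $d=d(Z)\ge2$. Over separable distributions on $Z$, the minimax expected error from $\ell\ge1$ independent examples has order $\min(1,d/\ell)$, with universal constants, and the gated SVM attains it. The lower bound holds even if the learner knows the distribution of the items and is promised that both scores equal the label almost surely.*

*Proof.* The upper bound is Theorem 4. For the lower bound take $d'=\min(d,\ell+1)$ items shattered in both views. Give mass $1/(2\ell)$ to each of $d'-1$ of them and the remaining mass to the last. Label them uniformly at random. By Lemma 1(a), both views reproduce the labels exactly.

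Each light item is missing from the sample with probability at least $1/2$, and is then misclassified with probability $1/2$. The expected error is at least $(d'-1)/(8\ell)\ge\frac1{16}\min(1,d/\ell)$. ∎

This argument chooses its own distribution. We can also keep a given distribution $P$ of items, if separability is promised only for the items actually drawn. Call an exchangeable sequence of training and test examples *admissible for $P$* if its items are independent draws from $P$ and it is almost surely separable. The labels may depend on all of the items.

Let $e(m)$ be the probability that $m$ draws from $P$ fail to cover a further draw at radius $16\sqrt m/C$. Thus $e(m)$ is the chance that an item is new in both views at once.

**Theorem 6.** *Let $P$ be any distribution on $Z$ and let $m\ge1$.*

*(a) On every admissible sequence with $\ell\ge m$ training examples, the gated SVM errs with probability $O(e(m)+m/\ell)$.*

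*(b) Suppose that in each view the constant function 1 has a weight vector of norm at most $C/2$. Then there is an admissible sequence with $m$ training examples, and with exactly equal scores in the two views, on which every learner errs with probability at least $e(m)/4$.*

*Proof.* (a) Apply Lemma 1(a) to the spans of the first $m$ items. A set shattered in both views contains at most $2m+256m$ items that they cover in view $A$, and likewise in view $B$. The expected number of uncovered items is at most $ne(m)$. So $\mathbb E\,d(S)\le ne(m)+516m$, and Theorem 4 applies.

(b) Draw $m+1$ items, and let $T$ index those not covered by the others. For $i\in T$ there is a vector $u_i^v$ of norm less than $C/(16\sqrt m)$ with score 1 on $x_i$ and score 0 on all the other items. Draw uniform signs $\sigma_i$ and add $2\sum_{i\in T}\sigma_iu_i^v$ to the weight vector of the constant function. In both views the score is $1+2\sigma_i$ on $T$ and 1 elsewhere. Label the items by its sign, which is $\sigma_i$ on $T$.

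Given the items, $\mathbb E\|\sum_i\sigma_iu_i^v\|^2\le C^2/128$. With probability at least $3/4$, both sums therefore have norm at most $C/4$, and both weight vectors have norm at most $C$. Otherwise we replace all labels by $+1$. The resulting sequence is admissible.

If the test item is in $T$, any learner errs with probability $1/2$ before the replacement, and hence with probability at least $1/4$ after it. The test item is in $T$ with probability $e(m)$. ∎

Under the assumption of (b), suppose that some learner, however tailored to $P$, guarantees error $\varepsilon$ on all admissible sequences with $m$ training examples. Then the gated SVM has error $O(\varepsilon)$ with $\lceil m/\varepsilon\rceil$ examples.

### 4.4 Noisy labels

Agreement might seem most useful when the labels are noisy, since it then supplies exact equations that the labels do not. Let $y\in[-1,1]$, and suppose that each view determines the regression function:

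$$f(x):=\mathbb E[y\mid x]=\langle w_A,\phi_A(x)\rangle=\langle w_B,\phi_B(x)\rangle\ \text{ almost surely},\qquad\|w_A\|,\|w_B\|\le C. \tag{4}$$

Run the gate with $C_k=C\sqrt{n/k}$. Suppose that the test item falls in $S_v$, and put $\lambda=k/C^2$. Let $p$ be the prediction of ridge regression in view $v$, fitted to the training examples of $S_v$ by minimising the sum of squared errors plus $\lambda\|w\|^2$. Let $h$ be the test item's diagonal entry of $K(K+\lambda I)^{-1}$, where $K$ is the kernel matrix of $S_v$. We predict $\hat f=(1-h)^2p$, using the shrinkage of Forster and Warmuth [9].

**Theorem 7.** *Put $\Delta=\sup_{0<t\le1}\min\{t^2,\ d(Z;C/t)/\ell\}$. For $\ell$ independent examples from any distribution on $Z\times[-1,1]$ satisfying (4), this predictor has*

$$\mathbb E(\hat f-f)^2\le5136\,(\Delta+1/\ell).$$

*Every learner has worst case risk at least $\Delta/32$ over these distributions.*

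*Proof.* If $j<n$ and $j\le2d(S;C_j)$, then the choice $t=\sqrt{j/n}$ shows that $\Delta\ge j/(2n)$. Lemma 4 therefore applies with $k_0=2n\Delta$, and $\mathbb Ek\le8n\Delta+2$.

For $i\in S_v$ let $p_i,h_i,\hat f_i$ be the quantities obtained when $i$ is the test item. Let $\hat y_i$ be the ridge fit that uses all the labels of $S_v$. The leave-one-out identity $\hat y_i=h_iy_i+(1-h_i)p_i$ gives

$$y_i-\hat f_i=(1-h_i)(y_i-\hat y_i)+h_i(2-h_i)y_i.$$

By convexity, $(y_i-\hat f_i)^2\le(y_i-\hat y_i)^2+4h_i$. Comparing the ridge fit with $w_v$ yields

$$\sum_{i\in S_v}(y_i-\hat f_i)^2\le\sum_{i\in S_v}(y_i-f(x_i))^2+\lambda C^2+4\sum_{i\in S_v}h_i.$$

With $\Sigma=\sum_{i\in S_v}\phi_v(x_i)\otimes\phi_v(x_i)$, the last sum is the trace of $\Sigma(\Sigma+\lambda I)^{-1}$. This operator is bounded above by both $I$ and $\Sigma/\lambda$. Use the first bound on the subspace from Lemma 4 and the second on its complement. Since $r_k=2k/(C\sqrt n)$,

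$$\sum_{i\in S_v}h_i\le64k+n(2r_k)^2/\lambda=80k.$$

The excess loss summed over both views is thus at most $642k$. By symmetry $\mathbb E(\hat f-f)^2\le642\,\mathbb Ek/n$, which proves the upper bound.

For the lower bound fix $t$ with $d'=\min\{d(Z;C/t),\ell\}\ge1$. Take the uniform distribution on $d'$ items shattered in both views with norm $C/t$, and put $\theta^2=\frac18\min(t^2,d'/\ell)$. Give each item $\pm1$ labels with mean $\pm\theta$, the sign of the mean being chosen uniformly for each item. Lemma 1(a) shows that (4) holds.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $4\theta^2\ell/d'\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Each sign is therefore misjudged with probability at least $1/4$, and the risk is at least $\theta^2/4$. ∎

## 5 Conclusions

For supervised learning with two sufficient kernels, we have determined both the size and the source of the minimax advantage over a single view. Two views help to the extent that each item is simple in at least one of them. A gate that never sees a label, followed by two uncoupled kernel machines, obtains the whole advantage up to a constant. Adding the two scores, as SVM-2K does, can lose all of it.

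The lower bounds concern the worst distribution on a domain, or a given distribution with separability promised on the sample. They leave room for agreement to do more on a particular distribution where it holds throughout, especially with many unlabelled pairs, as in [13, 14]. Our bounds are in expectation, their constants have not been optimised, and the gate is run afresh for each test item. We have not tested the algorithm experimentally.

## References

[1] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[2] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

[3] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57, 1987.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

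[5] M. Darnstädt, H. U. Simon and B. Szörényi. Supervised learning and co-training. *Theoretical Computer Science*, 519, 2014.

[6] D. Y. Ding, S. Li, B. Narasimhan and R. Tibshirani. Cooperative learning for multiview analysis. *Proceedings of the National Academy of Sciences*, 119, 2022.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*, 1970.

[8] J. D. R. Farquhar, D. R. Hardoon, H. Meng, J. Shawe-Taylor and S. Szedmak. Two view learning: SVM-2K, theory and practice. In *Advances in Neural Information Processing Systems 18*, 2005.

[9] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64, 2002.

[10] M. Gönen and E. Alpaydın. Localized multiple kernel learning. In *ICML*, 2008.

[11] S. Hanneke and A. Kontorovich. Optimality of SVM: novel proofs and tighter bounds. *Theoretical Computer Science*, 796, 2019.

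[12] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

[13] S. M. Kakade and D. P. Foster. Multi-view regression via canonical correlation analysis. In *COLT*, 2007.

[14] D. S. Rosenberg and P. L. Bartlett. The Rademacher complexity of co-regularized kernel classes. In *AISTATS*, 2007.

[15] S. Sabato, N. Srebro and N. Tishby. Distribution-dependent sample complexity of large margin learning. *Journal of Machine Learning Research*, 14, 2013.

[16] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

[17] V. Sindhwani and D. S. Rosenberg. An RKHS for multi-view learning and manifold co-regularization. In *ICML*, 2008.

[18] S. Sun, J. Shawe-Taylor and L. Mao. PAC-Bayes analysis of multi-view learning. arXiv:1406.5614, 2014.

[19] V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 12, 2000.
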